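# Stationary Gromov–Wasserstein Couplings at the Optimal First-Order Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical Gromov–Wasserstein (GW) solvers look for a stationary point of an indefinite quadratic over the transport polytope. We determine how many gradient evaluations this takes, measuring stationarity by the Frank–Wolfe gap. Conditional gradient reaches gap $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. We give two faster methods based on entropic cutting planes. The first needs $O(\varepsilon^{-3/2}\sqrt{\log n})$ iterations, each consisting of one gradient and one entropic transport problem with two side constraints. The second also learns the curvature along its path and needs $\widetilde O(\varepsilon^{-7/5})$ gradients. Both return an exactly feasible coupling, allow any bounded loss, and require no assumption on supports. We then prove that the exponent $7/5$ is optimal among deterministic methods that access a bounded quadratic through its gradient and do not end substantially above their starting value.

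## 1 Introduction

The GW problem aligns two weighted spaces by comparing their internal relations [1, 2]. Solving it globally is NP-hard [3, 4], so solvers are analyzed by how quickly they approach stationarity.

Conditional gradient solves a linear transport problem at each iteration [5]. Entropic and proximal methods solve an entropic one [2, 6], and Bregman alternating projected gradient (BAPG) uses a single row and column normalization [7]. Recent convergence theory covers inexact Euclidean projections [8], entropic GW [9], and Bregman projected gradient iterates [10].

Our starting point is the work of Zhang and Uribe [11], who remove the feasibility error of BAPG by increasing its penalty. They bound a weighted squared residual by $O(1/\log N)$ after $N$ iterations, and they obtain a stationary accumulation point under a support assumption. The assumption enters because Bregman residuals can be small near nonstationary boundary points [12].

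The Frank–Wolfe gap has no such defect. To our knowledge, the best bound for it with at most polylogarithmic dependence on the dimension is the $O(\varepsilon^{-2})$ of conditional gradient [13]. Better dependence on $\varepsilon$ is available for concave objectives, or with polynomial dimension factors [14]. Graph alignment objectives are in general indefinite.

Without constraints, nonconvex problems can be accelerated by following directions of negative curvature [15]. On a polytope, the boundary can block those directions. We avoid them altogether. We collect couplings whose pairwise values under the bilinear form of the objective are all small, and we treat their gradients as cuts. If the cuts become inconsistent, a mixture of these couplings is nearly stationary.

Our main contributions are:

- **Acceleration with entropic transport steps.** We reach gap $\varepsilon$ in $O(\varepsilon^{-3/2}\sqrt{\log n})$ iterations while storing a constant number of couplings and gradients (Theorem 1).
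- **A faster rate from the entropy geometry.** All entropy minimizers in a stage are dominated by one measure of polylogarithmic mass. This makes the curvature learnable and gives $\widetilde O(\varepsilon^{-7/5})$ gradients (Theorem 2).
- **A matching lower bound.** The exponent $7/5$ cannot be improved in the deterministic gradient model (Theorem 3).

Several ingredients have predecessors. Aggregated cuts and their acceleration come from convex level methods [16, 17], and small entropy caps resemble ball acceleration [18]. Learning a matrix with a Frobenius potential appears in [19] and, for matrix games in local entropy norms, in [20]. Our lower bound uses resisting oracles [21] and the idea of inserting convex chains into a nonconvex one [22].

## 2 Problem Formulation, Algorithm Design and Main Results

Let $\mathcal C\subset\mathbb R^{n\times m}_+$ be the set of couplings of two positive probability vectors $\mu,\nu$. We view a coupling as a vector indexed by cells $a=(i,j)$ and consider

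$$\min_{x\in\mathcal C}F(x)=B(x,x),\qquad B(x,y)=\sum_{a,b}B_{ab}x_ay_b,\qquad B=B^\top,\quad |B_{ab}|\le1. \tag{1}$$

Squared-loss GW corresponds to $B_{(i,j),(i',j')}=-(D_X)_{ii'}(D_Y)_{jj'}$, scaled so that $|D_X|_{\max}|D_Y|_{\max}\le1$. Other bounded losses and fused linear terms also fit (1), because couplings have unit mass. The Frank–Wolfe gap is

$$\operatorname{gap}(x)=\max_{\sigma\in\mathcal C}\langle\nabla F(x),x-\sigma\rangle=2\Big(B(x,x)-\min_{\sigma\in\mathcal C}B(x,\sigma)\Big).$$

It is continuous and vanishes exactly at stationary points. Given a start $x^0\in\mathcal C$, we call $x\in\mathcal C$ an **$\varepsilon$-solution** if

$$\operatorname{gap}(x)\le\varepsilon\qquad\text{and}\qquad F(x)\le F(x^0)+\varepsilon .$$

Let $h(x)=\mathrm{KL}(x\,|\,\mu\nu^\top)$ and $R=\max\{1,\log\min(n,m)\}$, so that $0\le h\le R$ on $\mathcal C$. We work in real arithmetic and solve convex subproblems exactly.

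### 2.1 Algorithm Design

Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/4$. Both methods run in stages. A stage starting at $y_0\in\mathcal C$ uses the shifted form and the cuts

$$Q(x,y)=B(x,y)-F(y_0)(\mathbf 1^\top x)(\mathbf 1^\top y),\qquad \mathcal H(p)=\{z\in\mathcal C:Q(p,z)\le-\delta\}.$$

Note that $Q(y_0,y_0)=0$, and that $Q=B$ whenever one argument sums to zero. A stage is **valid** if it returns one of the following:

- a *descent point* $y\in\mathcal C$, with $Q(y,y)\le-\delta/2$;
- a *certificate* $p\in\mathcal C$, with $Q(p,p)\le\delta$ and $\min_{\sigma\in\mathcal C}Q(p,\sigma)\ge-\delta$.

The first stage starts at $x^0$. A descent point starts the next stage, and a certificate ends the method.

**Algorithm 1 (one stage with two cuts).** Set $T=\lceil\sqrt{8R/\delta}\,\rceil$, $Y_0=Ty_0$ and $x_0=p_{-1}=y_0$. For $t=0,\dots,T$:

1. If $t\ge1$, set $x_t=(Y_{t-1}+z_{t-1})/(T+t)$.
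2. If some $p\in[p_{t-1},x_t]$ has $\min_\sigma Q(p,\sigma)\ge-\delta$, return $p$.
3. Let $z_t$ minimize $h$ on $\mathcal H(p_{t-1})\cap\mathcal H(x_t)$. Choose $p_t\in[p_{t-1},x_t]$ so that $z_t$ also minimizes $h$ on $\mathcal H(p_t)$.
4. Evaluate $\nabla F(z_t)$. If $Q(z_t,z_t)\le-\delta$, return $z_t$.
5. If $t\ge1$, set $Y_t=Y_{t-1}+z_t$.

If the loop finishes, return $Y_T/(2T)$.

When step 2 does not return, the minimax theorem gives a coupling that satisfies both cuts strictly. Hence step 3 has Lagrange multipliers $\lambda_1,\lambda_2\ge0$, and $z_t$ is the entropic transport plan for the cost $\lambda_1Bp_{t-1}+\lambda_2Bx_t$. By complementary slackness we may take $p_t=(\lambda_1p_{t-1}+\lambda_2x_t)/(\lambda_1+\lambda_2)$, or $p_t=p_{t-1}$ if both multipliers vanish. Only $y_0$ and the $z_t$ need gradient evaluations, since all other gradients follow by linearity.

**Algorithm 2 (one stage with learned curvature).** Set

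$$\Lambda=\log(eR/\delta),\qquad k=\lceil16(R\Lambda)^{4/5}\delta^{-2/5}\rceil,\qquad\theta=R/k,\qquad\zeta=\delta/(8k).$$

For $t=0,1,\dots$:

1. If $Q(y_t,y_t)\le-\delta/2$, return $y_t$.
2. Let $Z_t=\bigcap_{s\le t}\mathcal H(y_s)$. If $Z_t$ is empty, return a maximizer of $\min_\sigma Q(p,\sigma)$ over $p\in\operatorname{conv}\{y_0,\dots,y_t\}$.
3. Let $z_t$ minimize $h$ on $Z_t$, evaluate $\nabla F(z_t)$, and define
$$U_t=\{u\in Z_t:h(u)\le h(z_t)+\theta\},\qquad W_t=\{(1-\alpha)y_t+\alpha u:\ 0\le\alpha\le1/k,\ u\in U_t\}.$$
4. Find $y_{t+1}\in W_t$ such that
$$Q(y_{t+1},w-y_{t+1})\ge-\zeta\qquad\text{for all }w\in W_t. \tag{2}$$

Step 4 is carried out by *trials*, specified in Appendix A.4. A trial proposes a point using a model of $B$, tests (2) with one gradient evaluation, and corrects the model if the test fails.

### 2.2 Main Results

All constants hidden in $O(\cdot)$ are absolute.

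**Theorem 1 (Acceleration with entropic transport steps).** For every instance of (1) and every $x^0\in\mathcal C$, the method based on Algorithm 1 returns an $\varepsilon$-solution after $O(\sqrt R\,\varepsilon^{-3/2})$ iterations and gradient evaluations.

**Theorem 2 (Upper bound).** For every instance of (1) and every $x^0\in\mathcal C$, the method based on Algorithm 2 returns an $\varepsilon$-solution after

$$O\Big(\big(R\log(eR/\varepsilon)\big)^{4/5}\,\varepsilon^{-7/5}\Big)$$

gradient evaluations, all at feasible couplings. The method is deterministic and solves a number of convex programs polynomial in $R$ and $1/\varepsilon$.

**Theorem 3 (Lower bound).** There is a constant $c_0>0$ with the following property. For every sufficiently small $\varepsilon$, there are a size $n=m$ with $\log n=O(\log^2(1/\varepsilon))$ and a coupling $x^0$ of the uniform marginals such that the following holds. For every deterministic algorithm that accesses $B$ only through at most

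$$c_0\,\varepsilon^{-7/5}\big/\log^{1/5}(1/\varepsilon)$$

gradient evaluations, at arbitrary points, there is an instance of (1) on which its output $x\in\mathcal C$ has $\operatorname{gap}(x)>\varepsilon$ or $F(x)>F(x^0)+c_0$.

On these instances $R=O(\log^2(1/\varepsilon))$. Theorems 2 and 3 therefore agree up to a power of $\log(1/\varepsilon)$.

## 3 Convergence Analysis

The upper bounds rest on four propositions, proved in Appendix A.

**Proposition 1.** Algorithm 1 is a valid stage.

**Proposition 2.** Algorithm 2 is a valid stage for any choice of points satisfying (2). It executes step 4 at most $6k$ times.

**Proposition 3 (One measure dominates the path).** Let $J=\lceil\log_2(6k)\rceil$. In a stage of Algorithm 2,

$$\sum_a\max_t\,(z_t)_a\le4J^2R.$$

**Proposition 4.** A stage of Algorithm 2 has $O(k)$ failed trials.

**Proof of Theorems 1 and 2.** Each descent point lowers $F$ by at least $\delta/2$, and $|F|\le1$ on $\mathcal C$. So there are at most $4/\delta+1$ stages. The last one returns a certificate $p$. It satisfies

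$$\operatorname{gap}(p)=2\Big(Q(p,p)-\min_\sigma Q(p,\sigma)\Big)\le4\delta=\varepsilon,\qquad F(p)\le F(x^0)+\delta .$$

A stage of Algorithm 1 uses at most $T+2$ gradients. By Propositions 2 and 4, a stage of Algorithm 2 uses $O(k)$. Multiplying by the number of stages gives both bounds. Each trial solves $O(\zeta^{-2})$ convex programs (Appendix A.4). ∎

### 3.1 Discussion on the Rates

**The exponent.** With curvature $L$, a stage of $k$ accelerated steps reaches accuracy about $L/k^2$. Relative to the measure of Proposition 3, the Hessian has polylogarithmic Frobenius norm. About $k$ model corrections therefore reduce the unexplained curvature to $k^{-1/2}$. Solving $k^{-5/2}=\varepsilon$ gives $\varepsilon^{-2/5}$ gradients for each of the $1/\varepsilon$ stages.

**Accumulation points.** Run the second method with $\varepsilon=2^{-j}$ for $j=1,2,\dots$. After $N$ gradient evaluations, the latest output is feasible and has gap $\widetilde O(N^{-5/7})$. By continuity of the gap, every accumulation point of the outputs is stationary for the original problem.

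**Scope of the lower bound.** Theorem 3 ranges over all matrices $B$ in (1). Each is the GW objective of two directed networks for some bounded loss, as one sees by taking structure matrices with distinct entries. The theorem does not exclude faster algorithms that exploit the Kronecker structure of the squared loss.

## 4 Lower-Bound Analysis

The hard instance is a ridge of $M\approx1/\varepsilon$ nodes with no approximate stationary point before its end. Consecutive nodes are joined by hidden convex chains of length about $\varepsilon^{-2/5}$. Here we define the ridge, written as a maximization problem. Appendix A.6 adds the chains and proves Theorem 3.

Set

$$\tau=\frac1{200M},\qquad\beta=\frac\tau{10},\qquad\gamma=\frac\beta{100},\qquad\ell_s=1+s\tau .$$

For integers $u\ge0$, let $c(u)=\min\{1,\gamma(2^u-1)\}$ and $\bar c=1-c$. Then

$$c(u+1)\le2c(u)+\gamma,\qquad\bar c(u+v)\le\bar c(u)\,\bar c(v). \tag{3}$$

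Let $w=O(\log M)$ be the least integer with $c(w)=1$.

A *type* is either a pair $(s,j)$ with $1\le s\le j\le M$ and $j-s<w$, or a null type, for which $s=-\infty$. The type $(s,s)$ is *node $s$*. Types with $s<j$ are *decoys*, which will conceal node $j$. For non-null types $a,b$, define

$$K(a,b)=\ell_S\,\bar c(j_a-S)\,\bar c(j_b-S),\qquad S=\min(s_a,s_b).$$

Set $K(a,b)=0$ if either type is null. Let $K^\beta$ be $K$ with $\beta$ added on each pair of consecutive nodes. For a distribution $x$ on types, write $x_s$ for the mass of node $s$, and put

$$V=K^\beta x,\qquad f_0(x)=x^\top K^\beta x .$$

**Proposition 5 (No resting point on the ridge).** If $f_0(x)\ge0.995$ and $x_M<3/4$, then

$$\max_bV(b)-f_0(x)>\gamma/100 .$$

## 5 Conclusion

Up to logarithmic factors, refining a coupling to an $\varepsilon$-stationary one has deterministic gradient complexity $\varepsilon^{-7/5}$. The rate $\varepsilon^{-3/2}$ is attained with entropic transport steps and $O(nm)$ memory.

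Both methods have inner solves, and Algorithm 2 stores an $nm\times nm$ model. Algorithm 1 is thus the natural candidate for implementation, although we have not tested it numerically. It remains open whether a single-loop method can match these rates, and whether the lower bound persists for randomized algorithms or for outputs of arbitrary objective value.

## A Proofs

We use Pinsker's inequality $\|u-z\|_1^2\le2\,\mathrm{KL}(u|z)$ and the bound $\|\sqrt u-\sqrt z\|_2^2\le\mathrm{KL}(u|z)$. We also use Csiszár's inequality [23]: if $z$ minimizes $h$ on a closed convex set $Z\subseteq\mathcal C$, then

$$\mathrm{KL}(u|z)\le h(u)-h(z)\qquad\text{for all }u\in Z. \tag{4}$$

### A.1 Proof of Proposition 1

A return in step 4 is a descent point. We treat the other two exits. Write

$$X_t=Y_{t-1}+z_{t-1},\qquad d_t=z_t-z_{t-1},\qquad\Phi_t=Q(Y_t,Y_t).$$

The point $z_{t-1}$ minimizes $h$ on $\mathcal H(p_{t-1})$, and this set contains $z_t$. By (4) and Pinsker's inequality, $\sum_t\|d_t\|_1^2\le2R$.

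**Descent.** Expanding the bilinear form gives

$$\Phi_t-\Phi_{t-1}=2Q(X_t,z_t)-Q(z_{t-1},z_{t-1})+B(d_t,d_t)\le-2\delta(T+t)+\delta+\|d_t\|_1^2 .$$

The inequality uses $z_t\in\mathcal H(x_t)$ and the fact that step 4 did not return $z_{t-1}$. Summing,

$$\Phi_t\le-\delta\big((T+t)^2-T^2\big)+2R. \tag{5}$$

If the loop finishes, its output has value $\Phi_T/(4T^2)\le-3\delta/4+\delta/16$, so it is a descent point.

**Certificate.** We first show that $Q(Y_{t-1},z_{t-1})\le2$. For $t=1$, this holds because $z_0\in\mathcal H(y_0)$. For $t\ge2$, write $Y_{t-1}=X_{t-1}+d_{t-1}$ and use $z_{t-1}\in\mathcal H(x_{t-1})$ and $\|d_{t-1}\|_1\le2$.

By (5), $\Phi_{t-1}\le2R$. Since also $Q(z_{t-1},z_{t-1})\le2$, we obtain

$$Q(X_t,X_t)\le2R+6\le8R,\qquad Q(X_t,Y_{t-1})\le2R+2\le8R .$$

Because $8R\le\delta T^2$, it follows that

$$Q(x_t,x_t)\le\delta,\qquad Q(x_t,Y_{t-1})\le\delta T. \tag{6}$$

We prove by induction that $Q(p_t,p_t)\le\delta$ and $Q(p_t,Y_t)\le\delta T$. Both quantities vanish for $t=0$.

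Suppose the claim holds at $t-1$. Since $z_{t-1}\in\mathcal H(p_{t-1})$, we have $Q(p_{t-1},X_t)\le\delta T$, and hence $Q(p_{t-1},x_t)\le\delta$. With (6) and bilinearity, this gives $Q(p,p)\le\delta$ for every $p\in[p_{t-1},x_t]$. In particular, any point returned in step 2 is a certificate.

If step 2 does not return, then $z_t$ satisfies both cuts. So $Q(p_{t-1},Y_t)$ and $Q(x_t,Y_t)$ are at most $\delta T$, and the same holds for $Q(p_t,Y_t)$. ∎

### A.2 Proof of Proposition 2

Write $y_{t+1}=(1-\alpha)y_t+\alpha u$ with $u\in U_t$ and $0\le\alpha\le1/k$. Call the step *long* if $\alpha>1/(2k)$ and *short* otherwise.

We have $Q(y_t,u)\le-\delta$ and $Q(y_t,y_t)>-\delta/2$. Applying (2) with $w=y_t$ gives

$$F(y_{t+1})-F(y_t)=\alpha Q(y_t,u-y_t)+Q(y_{t+1},y_{t+1}-y_t)\le-\frac{\alpha\delta}2+\zeta .$$

Thus a long step lowers $F$ by at least $\zeta$, and a short step raises it by at most $\zeta$.

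Suppose the step is short and the stage does not end at index $t+1$. We claim that $z_{t+1}\notin U_t$. Otherwise the point $w=y_{t+1}+(z_{t+1}-y_{t+1})/(2k)$ would lie in $W_t$ and satisfy

$$Q(y_{t+1},w-y_{t+1})\le\frac{-\delta+\delta/2}{2k}=-2\zeta,$$

contradicting (2). Since $z_{t+1}\in Z_t$, the claim gives $h(z_{t+1})>h(z_t)+R/k$.

The values $h(z_t)$ are nondecreasing and lie in $[0,R]$. So fewer than $k$ short steps precede any index $t$ at which the stage continues. At such an index $Q(y_t,y_t)>-4k\zeta$, so fewer than $5k$ long steps precede it.

The stage therefore has at most $6k$ steps, of which at most $k$ are short. Consequently $Q(y_t,y_t)\le k\zeta=\delta/8$ throughout.

For $s\le t$, the point $y_t$ is a convex combination of $y_s$ and points of $\mathcal H(y_s)$. Hence $Q(y_s,y_t)\le\delta/8$. By bilinearity, $Q(p,p)\le\delta/8$ on $\operatorname{conv}\{y_0,\dots,y_t\}$. If $Z_t$ is empty, the minimax theorem gives

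$$\max_p\min_\sigma Q(p,\sigma)=\min_\sigma\max_{s\le t}Q(y_s,\sigma)>-\delta .$$

The returned point is then a certificate. ∎

### A.3 Proof of Proposition 3

The sets $Z_t$ are nested. For $s<t$, inequality (4) therefore gives

$$\|\sqrt{z_t}-\sqrt{z_s}\|_2^2\le h(z_t)-h(z_s).$$

For $i=0,\dots,J-1$, define entrywise

$$D_i=\Big(\sum_l\big(\sqrt{z_{(l+1)2^i}}-\sqrt{z_{l2^i}}\big)^2\Big)^{1/2},$$

summing over those $l\ge0$ for which both iterates exist. The entropy differences telescope, so $\|D_i\|_2^2\le R$.

Every index $t<2^J$ is reached from $0$ using at most one dyadic interval of each length. Hence $\sqrt{z_t}\le\sqrt{z_0}+\sum_iD_i$ entrywise. It follows that

$$\sum_a\max_t\,(z_t)_a\le(1+J\sqrt R)^2\le4J^2R .\qquad∎$$

### A.4 The trials and the proof of Proposition 4

A stage maintains a symmetric model $\widehat B$ with entries in $[-1,1]$, initially zero. Put $E=B-\widehat B$, so that $|E_{ab}|\le2$. Fix a step $t$ and abbreviate $y=y_t$ and $z=z_t$. The gradients at $y$ and $z$ are known.

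**A trial.** Parametrize $W_t$ by the compact convex set

$$\Omega=\{(\alpha,e):\ e=\alpha(u-z),\ 0\le\alpha\le1/k,\ u\in U_t\},\qquad w=(1-\alpha)y+\alpha z+e .$$

In the expansion of $Q(w,w')$, the only unknown term is $B(e,e')$. Replacing it by $\widehat B(e,e')$ defines a known symmetric bi-affine form $\widehat Q$ on $\Omega$, bounded by an absolute constant.

Run the Frank–Wolfe method with exact line search on the associated quadratic. A step with gap $g$ lowers the value by at least a constant times $g^2$. After $O(\zeta^{-2})$ linear minimizations over $U_t$, and no gradient evaluations of $F$, we obtain $(\alpha,e)\in\Omega$ with

$$\widehat Q\big((\alpha,e),(\alpha',e')\big)-\widehat Q\big((\alpha,e),(\alpha,e)\big)\ge-\zeta/2\qquad\text{for all }(\alpha',e')\in\Omega .$$

Evaluate the gradient at the corresponding $w$, which also reveals $Be$. If $w$ satisfies (2), accept it as $y_{t+1}$.

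Otherwise some $(\alpha',e')\in\Omega$ has $E(e,e'-e)<-\zeta/2$. Then $|E(e,e')|>\zeta/4$ or $|E(e,e)|>\zeta/4$. Dividing by the weights, which are at most $1/k$, we find $u,u'\in U_t$ such that $d=u-z$ and $d'=u'-z$ satisfy

$$s\,E(d,d')>\eta:=\frac{\zeta k^2}4=\frac{\delta k}{32} \tag{7}$$

for a known sign $s\in\{\pm1\}$.

**Truncation.** Split $d=\bar d+d^+$, where $d^+=(u-2z)_+$, and split $d'$ in the same way. The function $r\log r-r+1$ is at least $(r-1)^2/4$ on $[0,2]$, and at least $1/4+(r-2)/2$ for $r\ge2$. By (4), $\mathrm{KL}(u|z)\le\theta$. Hence, with $0/0=0$,

$$\sum_a\frac{\bar d_a^{\,2}}{z_a}\le4\theta,\qquad\|d^+\|_1\le2\theta,\qquad\max\{\|\bar d\|_1,\|d\|_1\}\le2\sqrt\theta .$$

The same bounds hold for $d'$. Therefore

$$|E(d,d')-E(\bar d,\bar d')|\le16\,\theta^{3/2}\le\eta/2,$$

where the last inequality follows from $k^{5/2}\ge1024R^{3/2}/\delta$. By (7), $s\,E(\bar d,\bar d')\ge\eta/2$.

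**Correction.** Let $\omega=\max_{r\le t}z_r$ entrywise, and use the inner product $\langle A,A'\rangle_\omega=\sum_{a,b}\omega_a\omega_bA_{ab}A'_{ab}$. Let $A$ be the symmetric part of $s\,(\bar d/\omega)(\bar d'/\omega)^\top$. Then

$$\langle E,A\rangle_\omega\ge\eta/2,\qquad\|A\|_\omega^2\le16\theta^2 .$$

Replace $\widehat B$ by $\widehat B+\frac{\eta}{32\theta^2}A$ and clip its entries to $[-1,1]$. Clipping increases no $|E_{ab}|$. Expanding the square shows that $\|E\|_\omega^2$ falls by at least $\eta^2/(64\theta^2)$.

**Counting.** The potential $\|E\|_\omega^2$ rises only when $\omega$ grows, and then by at most four times the increase of $\|\omega\|_1^2$. Start from $\omega=0$. By Proposition 3, the total rise is at most $4(4J^2R)^2$. The number of failed trials is therefore at most

$$4(4J^2R)^2\cdot\frac{64\theta^2}{\eta^2}=\frac{2^{22}J^4R^4}{\delta^2k^4}\le4k\Big(\frac J\Lambda\Big)^4=O(k).$$

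Here we used $k^5\ge2^{20}R^4\Lambda^4/\delta^2$ and $J=O(\Lambda)$. ∎

### A.5 Proof of Proposition 5

Let $V^*=\max_bV(b)$ and

$$g=V^*-f_0(x)=\sum_bx_b\big(V^*-V(b)\big).$$

Every summand is nonnegative. Suppose that $g\le\gamma/100$. Probabilities and expectations refer to $x$, and $V(t)$ denotes the value at node $t$. Note that $1\le\ell_s\le1.005$.

**Concentration.** Draw types $a,b$ independently. The factor $\bar c(j_a-S)\bar c(j_b-S)$, taken to be zero if a type is null, has mean at least $(0.995-\beta)/1.005\ge0.98$. In particular, the null mass is at most $0.02$.

Let $t$ be the largest integer with $\Pr(s\ge t)\ge3/4$. Then $1\le t<M$ and $\Pr(s\le t)>1/4$. When $s_a\le t\le s_b$, the factor above is at most $\bar c(j_b-t)$. Thus $\mathbb E[c(j-t);s\ge t]\le0.08$, and so

$$\mathbb E[\bar c(j-t);\,s\ge t]\ge2/3. \tag{8}$$

**Little mass lies behind $t$.** Put $m_-=\Pr(s<t)\le1/4$ and $\rho=\mathbb E[c(t-s);s<t]$, with $c(\infty)=1$. Let $s_b<t$. If $s_a\ge t$, then (3) gives

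$$K(a,t)-K(a,b)\ge\bar c(j_a-t)\big(\ell_t-\ell_{t-1}\bar c(t-s_b)\big)\ge\bar c(j_a-t)\big(\tau+c(t-s_b)\big).$$

If $s_a<t$, the same difference is at least $-1.005\,c(t-s_a)$. By (8),

$$V(t)-V(b)\ge\tfrac23\big(\tau+c(t-s_b)\big)-1.005\rho-\beta .$$

Multiplying by $x_b$ and summing over $s_b<t$ gives $g\ge\tau m_-/2+\rho/3$. Hence $m_-\le2\cdot10^{-5}$ and $\rho\le0.03\gamma$.

**Little mass lies on decoys with $s=t$.** Let $b=(t,j)$ with $j>t$. Then $K(a,t)\ge K(a,b)$ for every $a$. When $s_a\ge t$, the difference is at least $\gamma\,\bar c(j_a-t)$. By (8), $V(t)-V(b)\ge2\gamma/3$. These decoys therefore have total mass at most $0.015$, and it follows that $x_t\ge0.23$.

**Node $t+1$ is better than node $t$.** Consider the contributions of $K$ to $V(t+1)-V(t)$.

- By (3), the types with $s\le t$ contribute at least $-1.005(\rho+\gamma)$ in total.
- Each type with $s>t$ contributes a nonnegative amount, and node $t+1$ contributes at least $\tau x_{t+1}$.

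The added $\beta$ terms contribute at least $\beta(x_t-m_--x_{t+1})$. Since $\tau\ge\beta$,

$$V(t+1)-V(t)\ge\beta(x_t-m_-)-1.005(\rho+\gamma)\ge\beta/5 .$$

This gives $g\ge0.23\beta/5>\gamma/100$, a contradiction. ∎

### A.6 Proof of Theorem 3

Keep the notation of Section 4, with $M$ large. In this proof, set

$$T=\big\lfloor(M/\sqrt{\log M})^{2/5}\big\rfloor,\qquad q=(M-1)(T+1),\qquad N=2(q+T),$$

$$L=M^5,\qquad G=M^3,\qquad\eta=q/L,\qquad\varrho=\frac1{8\sqrt T},\qquad\lambda=\frac{\beta(T+1)}{\varrho^2}.$$

We first build a quadratic $f$, to be maximized, on a product of one main simplex and $G$ auxiliary simplices.

**Step 1: the main simplex.** A state consists of an index $j\in[M]$ and a word over $[L]$ with positions $I_j=\{\max(1,j-w+1),\dots,j\}$.

A secret key $\kappa_1,\dots,\kappa_M\in[L]$ gives this state the type $(s,j)$, where $s$ is the last position in $I_j$ up to which the word agrees with the key. The type is null if the first letter is wrong. Every type occurs. For $S\in[M]$, define functions on states by

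$$\varphi_S=\mathbf 1[s\ge S]\,\bar c(j-S),\qquad\psi_S=\mathbf 1[s\ge S]\,\bar c(j-S+1),\qquad\chi_S=\mathbf 1[s=j=S].$$

They depend only on $\kappa_1,\dots,\kappa_S$. They vanish unless the word has the letter $\kappa_S$ at position $S$. Separating the possible values of $\min(s_a,s_b)$ shows that

$$K=\sum_{S=1}^M\ell_S\,\varphi_S\varphi_S^\top-\sum_{S=2}^M\ell_{S-1}\,\psi_S\psi_S^\top. \tag{9}$$

The adversary will use functions $\tilde\varphi_S,\tilde\psi_S,\tilde\chi_S$ within $\eta$ of these in the supremum norm. Let $\widetilde K$ be (9) formed with them. For a main distribution $x$, put $\tilde x_S=\langle\tilde\chi_S,x\rangle$.

**Step 2: the auxiliary simplices.** Simplex $g\in[G]$ has an idle state and states $(S,i,\pm)$, with $S<M$ and $i\in[N]$. Subtracting the minus masses from the plus masses gives vectors $u_{g,S}\in\mathbb R^N$. They are subject only to $\sum_S\|u_{g,S}\|_1\le1$.

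For each $(g,S)$, the adversary will choose orthogonal vectors $\xi_{g,S,1},\dots,\xi_{g,S,T}\in[-1,1]^N$ of squared norm at least $N/2$. Define

$$(v_g)_{S,r}=\langle\xi_{g,S,r},u_{g,S}\rangle,\qquad v=\frac1G\sum_gv_g .$$

Then $\|v_g\|_2\le\sqrt T$. Moreover,

$$\text{every array }v\text{ with }\textstyle\sum_S\|v_S\|_2\le1/2\text{ is attainable.} \tag{10}$$

Indeed, $u_{g,S}=\sum_rv_{S,r}\,\xi_{g,S,r}/\|\xi_{g,S,r}\|_2^2$ has $\ell_1$ norm at most $\sqrt2\,\|v_S\|_2$.

**Step 3: the objective.** Let

$$P(x,v)=\lambda\sum_{S<M}\sum_{r=0}^T(v_{S,r+1}-v_{S,r})^2,\qquad v_{S,0}:=\varrho\tilde x_S,\quad v_{S,T+1}:=\varrho\tilde x_{S+1}.$$

Write $P_0(v)=P(0,v)$, and define

$$f=x^\top\widetilde Kx+\beta\sum_{S<M}(\tilde x_S^2+\tilde x_{S+1}^2)-P(x,v)+\frac1{G^2}\sum_gP_0(v_g). \tag{11}$$

Let $v^*(x)$ interpolate linearly between the two boundary values of each chain. The map $v^*$ is linear, and

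$$P(x,v)=\beta\sum_{S<M}(\tilde x_{S+1}-\tilde x_S)^2+P_0(v-v^*(x)).$$

Consequently,

$$f=f_0(x)-P_0(v-v^*(x))+\mathrm{err}. \tag{12}$$

On pairs of feasible points, the symmetric bilinear form of $\mathrm{err}$ has absolute value $O(M\eta+\lambda T/G)$. This is at most $\gamma/1000$ for large $M$. For every main distribution $x$ we also have

$$\sum_S\|v^*(x)_S\|_2\le2\varrho\sqrt T(1+M\eta)\le1/2,$$

so $v^*(x)$ is attainable by (10).

**Step 4: embedding in a transport polytope.** Pad all simplices to a common number $D$ of states, using null or idle states. Let $n=m=2GD$, and divide the rows into $2G$ groups of $D$ consecutive rows. Give cell $(i,j)$ the state $j-i\bmod D$.

A coupling of the uniform marginals induces a distribution $p_g$ on states in each group. Every family $(p_g)$ arises in this way, by placing mass $p_g(j-i\bmod D)\,D/n^2$ on cell $(i,j)$.

Let $x$ be the average of the first $G$ distributions, and use the other $G$ as auxiliary distributions. Then $f$ is a quadratic form in the coupling. Also $\log n=O(w\log M)=O(\log^2M)$.

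**Step 5: the adversary.** Arrange the hidden functions in $q+1$ layers, in the order

$$(1,0),(1,1),\dots,(1,T),(2,0),\dots,(M,0).$$

Layer $(S,0)$ contains $\tilde\varphi_S,\tilde\psi_S,\tilde\chi_S$. For $r\ge1$, layer $(S,r)$ contains the vectors $\xi_{g,S,r}$ for all $g$. Formula (11) couples only equal or adjacent layers.

Fix $\kappa_1=1$ and leave the first layer unperturbed. Let $x^0$ put the main simplex at node 1 and every auxiliary simplex at its idle state. Count $x^0$ as the first query and the output as the last.

Suppose the algorithm makes at most $q-2$ gradient evaluations, so that there are at most $q$ queries in all. After query $i$, the adversary chooses layer $i+1$ so that all its linear functionals vanish on queries $1,\dots,i$. Every later layer will vanish on them too. The gradient at query $i$ therefore involves only layers $1,\dots,i+1$ and can be returned exactly. Any layers left after the output are filled in by the same rule. The choices are made as follows.

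*Layer $(S,0)$.* Let $\mathcal E$ be the span of the main parts of the queries so far. Take an Auerbach basis $(e_l)$ of $\mathcal E$ in the $\ell_1$ norm. This means that $\|e_l\|_1=1$ and that each $e\in\mathcal E$ has coefficients bounded in absolute value by $\|e\|_1$.

The measure $\sum_l|e_l|$ has mass at most $q$. So for some letter $\kappa_S$, it gives mass at most $q/L=\eta$ to the states that carry $\kappa_S$ at position $S$. With this letter, each $\varphi\in\{\varphi_S,\psi_S,\chi_S\}$ satisfies

$$|\langle\varphi,e\rangle|\le\eta\|e\|_1\qquad\text{for all }e\in\mathcal E .$$

By the Hahn–Banach theorem, subtracting a function of supremum norm at most $\eta$ makes $\varphi$ orthogonal to $\mathcal E$. This defines $\tilde\varphi$.

*Layer $(S,r)$ with $r\ge1$.* For each $g$, we require orthogonality to the parts $u_{g,S}$ of all queries so far and to the earlier vectors $\xi_{g,S,r'}$. These are at most $q+T=N/2$ linear equations. An extreme point of their solution set in $[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$. Choose such a point by a fixed rule, and multiply it by a uniform random sign, independently for each $g$.

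**Step 6: bounded entries.** As a form in the coupling, $f$ has entries of size $O(1+\lambda\varrho^2)=O(1)$ between main cells. Between main and auxiliary cells, the entries are $O(\lambda\varrho)=O(1)$. Entries within one auxiliary group cancel because of the last term of (11).

Consider two cells from different auxiliary groups. Their entry vanishes unless they have the same index $S$. In that case, let $\xi_r$ and $\xi'_r$ be their coordinates in layer $(S,r)$, and set $\xi_0=\xi_0'=0$. Up to sign, the entry equals

$$4\lambda\sum_{r=1}^T\big(2\xi_r\xi'_r-\xi_r\xi'_{r-1}-\xi_{r-1}\xi'_r\big).$$

Because of the random signs, the summands are martingale differences bounded by 4. There are at most $MG^2N^2=M^{O(1)}$ such sums. By Azuma's inequality and a union bound, some outcome of the signs makes all these entries

$$O\big(\lambda\sqrt{T\log M}\big)=O\big(T^{5/2}\sqrt{\log M}\,/M\big)=O(1).$$

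Fix that outcome. For an absolute constant $C_0$, the function $F=-f/C_0$ is an instance of (1). The adversary answers with the gradients of this $F$.

**Step 7: the output fails.** All layers after the first vanish at $x^0$. Hence $f(x^0)=\ell_1-\beta T\ge0.999$ for large $M$.

Suppose that $F$ at the output exceeds $F(x^0)$ by at most $0.001/C_0$. Let $x$ be the main part of the output. By (12), $f_0(x)\ge0.995$. The last layer vanishes on the output, so $x_M\le\eta$. Proposition 5 then provides a state $b$ with

$$V(b)-f_0(x)>\gamma/100 .$$

Consider the feasible point whose main part $x'$ is the point mass at $b$ and whose auxiliary average is $v^*(x')$. By (12), the derivative of $f$ from the output toward this point is at least

$$2\big(V(b)-f_0(x)\big)+2P_0(v-v^*(x))-\frac{4\gamma}{1000}>\frac\gamma{100}.$$

The gap of the output therefore exceeds $\gamma/(100C_0)$, which is an absolute constant divided by $M$.

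Choose $M=\Theta(1/\varepsilon)$ so that this quantity is at least $\varepsilon$. Then

$$q-2=\Omega\big(\varepsilon^{-7/5}/\log^{1/5}(1/\varepsilon)\big),$$

and the theorem follows for a sufficiently small $c_0$. ∎
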